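# A Short Proof of Causal Identifiability from Data Sets with Non-Identical Variable Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Zhang, Gong, and Glymour (2020) showed that a linear, non-Gaussian, acyclic causal model is determined by several suitably overlapping data sets, even when none of them records every variable. Their argument invokes the identifiability of overcomplete independent component analysis and then aligns the mixing matrices of the data sets. We give a short, self-contained proof. The overlap assumption forces every data set to contain the last two variables of the causal order, so one comparison aligns all data sets. The analysis reduces to differentiating one identity and applying one inequality. The proof needs no densities or moments, allows noise distributions to vary across data sets, and works under a weaker overlap assumption. It also excludes competing models that have cycles or Gaussian noise.

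## 1 Introduction

When several studies measure different parts of one system, some pairs of variables may never be observed together, and a variable omitted from a study may act there as a hidden confounder. Nevertheless, Theorem 2 of Huang et al. (2020) states that in the linear, non-Gaussian case the whole causal graph is identifiable under a condition on the overlaps.

Their argument rests on an identifiability theorem for overcomplete independent component analysis (ICA), which rests in turn on the characterization theory of Kagan, Linnik, and Rao (1973). Most of the difficulty lies in these imported results. In this paper we prove the theorem without citing them. Our contributions are the following:

- We give a complete proof, consisting of two short lemmas and three steps of linear algebra. Beyond standard analysis, it uses only the elementary properties of characteristic functions.
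- We show that all data sets share the same two variables. This simplifies the alignment, and it supplies a connectedness property that the published proof sketch uses without stating.
- We obtain a somewhat stronger theorem with no extra work. Under the original assumption, the distributions of three variables at a time suffice.

Section 4 contains the entire proof. Section 5, which the proof does not need, gives two examples showing why its main ingredients are there.

## 2 Motivation and Related Work

Methods that combine conditional independence constraints from overlapping data sets generally return many candidate graphs (Danks, Glymour, and Tillman 2009; Triantafillou and Tsamardinos 2015). Huang et al. (2020) obtained uniqueness by adopting the linear non-Gaussian acyclic model (LiNGAM) of Shimizu et al. (2006). Suzuki et al. (2026) study the corresponding integration problem for causal additive models.

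The only earlier proof of the theorem that we know is that of Huang et al. We compare with their published sketch, as we have not seen their supplementary material. It applies the overcomplete ICA theorem of Eriksson and Koivunen (2004) to each data set, matches columns by ratios of shared rows, and finishes with the LiNGAM permutation argument. The ICA theorem derives from the Kagan–Linnik–Rao theorem, as does its extension by Wang and Seigal (2024). Forré (2026) gives a recent self-contained account of this theory. There the Kagan–Linnik–Rao theorem takes an appendix of about five pages, using finite differences and Fréchet's functional equation, together with a separately proved theorem of Marcinkiewicz (1939).

The Kagan–Linnik–Rao theorem compares both the columns and the source distributions of two representations. The causal problem needs only a one-sided statement about a single column, and this can be proved by differentiation. Finite differences, Fréchet's equation, and the comparison of source distributions then drop out.

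Several of our ingredients are known:

- Lemma 1 is Marcinkiewicz's theorem, proved from the classical ridge inequality (see Lukacs 1970).
- The conclusion of Lemma 2 is part of the Kagan–Linnik–Rao theorem. Its proof borrows from the theory of ridge functions the device of removing terms by directional derivatives (Diaconis and Shahshahani 1984; Buhmann and Pinkus 1999). Smoothing before differentiating is standard.
- Matching columns on overlaps is the idea of Huang et al., and our last step condenses the permutation argument of Shimizu et al.

Our contribution is the short route through these ideas, the observation about the last two variables, the resulting stronger statements, and the examples in Section 5.

## 3 Causal Model for Overlapping Data Sets

The variables $X=(x_1,\dots,x_d)^{\mathrm T}$ satisfy $X=BX+E$. The causal graph has an edge $x_j\to x_i$ when $b_{ij}\neq0$, and it is acyclic. For the analysis we number the variables in a true causal order. Then $I-B$ and

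$$A=(I-B)^{-1}$$

are lower triangular with unit diagonal. We write $a_1,\dots,a_d$ for the columns of $A$.

Data set $m$, for $m=1,\dots,M$, records the variables indexed by $S_m$, where $\bigcup_m S_m=\{1,\dots,d\}$. Writing $v|_S$ for the restriction of a vector to the rows in $S$, we observe the distribution of

$$X^m=\sum_{j=1}^d e_j^m\,a_j|_{S_m}. \tag{1}$$

The noises $e_1^m,\dots,e_d^m$ are mutually independent, and their distributions may depend on $m$. As usual, constants count as Gaussian.

A *competing model* consists of a real $d\times d$ matrix $B'$ with zero diagonal and $I-B'$ invertible, together with $d$ mutually independent noises for each data set. It generates data as in Eq. (1), using the columns $a'_k$ of $A'=(I-B')^{-1}$. It may have a different causal order, cycles, or Gaussian noises.

## 4 Identifiability Conditions

We first prove the two analytic lemmas. We use the textbook fact that if the characteristic function $\varphi$ of $Y$ is infinitely differentiable near $0$, then $Y$ has all moments and $\varphi^{(k)}(0)=\mathrm i^k\,\mathbb E Y^k$ (Lukacs 1970, Section 2.3).

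**Lemma 1.** *Let $Q$ be a complex polynomial with $Q(0)=0$. If a real random variable $Y$ satisfies $\mathbb E\exp(\mathrm isY)=\exp Q(\mathrm is)$ for all real $s$ near $0$, then $Y$ is Gaussian.*

*Proof.* By the fact above, the entire function $\exp Q(z)$ has Taylor series $\sum_k \mathbb E[Y^k]z^k/k!$. Its even part converges everywhere, so $\mathbb E\cosh(rY)<\infty$ for all $r>0$. Dominated convergence now gives $\mathbb E\exp(zY)=\exp Q(z)$ for every complex $z$. Since $|\exp(zY)|=\exp(Y\operatorname{Re}z)$, it follows that

$$\operatorname{Re}Q(z)\le \operatorname{Re}Q(\operatorname{Re}z). \tag{2}$$

Suppose $Q$ has leading term $cz^n$ with $n\ge3$. As $n\pi>2\pi$, some $\theta\in(0,\pi)$ satisfies $c\exp(\mathrm in\theta)=|c|$. Put $z=r\exp(\mathrm i\theta)$ in (2), divide by $r^n$, and let $r\to\infty$. This gives $|c|\le|c|\,|\cos\theta|^n<|c|$, a contradiction. Hence $\deg Q\le2$, and differentiation at $0$ gives $Q(z)=z\,\mathbb EY+z^2\operatorname{Var}(Y)/2$. □

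**Lemma 2.** *Let $v_0,\dots,v_n\in\mathbb R^q$ and $0\le p<n$. Suppose that $\sum_{j=0}^pY_jv_j$ and $\sum_{j=p+1}^nY_jv_j$ have the same distribution, and that the real random variables within each sum are mutually independent. If $v_0$ is not a scalar multiple of any other $v_j$, then $Y_0$ is Gaussian.*

*Proof.* Let $\psi_j$ be the principal logarithm of the characteristic function of $Y_j$, which is defined and continuous near $0$. On some ball $|t|<2\delta$,

$$\sum_{j=0}^p\psi_j(v_j\cdot t)=\sum_{j=p+1}^n\psi_j(v_j\cdot t), \tag{3}$$

because both sides are continuous, vanish at $0$, and have the same exponential.

Convolve (3) with a smooth probability density $\rho_\varepsilon$ supported in $|y|\le\varepsilon<\delta$. On $|t|<\delta$ we obtain the same identity with $\psi_j$ replaced by

$$\psi_j^\varepsilon(s)=\int\psi_j(s-v_j\cdot y)\,\rho_\varepsilon(y)\,dy,$$

and every term is now smooth in $t$. Since $v_0\ne0$, the function $\psi_0^\varepsilon$ is smooth on $J=\{s:|s|<\delta|v_0|\}$.

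For each $j\ge1$, the hypothesis provides a vector $h_j$ with $v_j\cdot h_j=0$ and $v_0\cdot h_j=1$. Differentiate the identity once along each of $h_1,\dots,h_n$. The derivative along $h_j$ annihilates the $j$-th term, leaving

$$(\psi_0^\varepsilon)^{(n)}=0\quad\text{on }J.$$

Thus $\psi_0^\varepsilon$ is a polynomial of degree less than $n$ on $J$. By Lagrange interpolation at $n$ fixed points, so is its pointwise limit $\psi_0$ as $\varepsilon\to0$. Lemma 1 applies. □

We now state the condition on the overlaps.

**Assumption 1.** *If two different data sets $m$ and $l$ share at least two variables, then any two columns of $A$ remain linearly independent when restricted to $S_m\cap S_l$.*

Huang et al. require each such overlap to contain two rows $i_1,i_2$ with $a_{i_1j}a_{i_2k}\ne a_{i_1k}a_{i_2j}$ for all $j\ne k$. We call this the *two-row assumption*. It implies Assumption 1, so the following result contains their Theorem 2.

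**Theorem 1.** *Let the data follow the acyclic model in Eq. (1), and let Assumption 1 hold. Suppose that*

1. *each data set shares at least two variables with some other data set;*
2. *no noise $e_j^m$ is Gaussian.*

*Then every competing model that gives the same distribution to each $X^m$ has $B'=B$. In particular, the causal graph and its coefficients are identifiable.*

*Proof.* **Step 1: every two data sets share two variables.** Given $m$, choose $l\ne m$ as in Condition 1. The columns $a_{d-1}$ and $a_d$ vanish outside rows $d-1$ and $d$. They can therefore be linearly independent on $S_m\cap S_l$ only if this set contains both rows. Hence every $S_m$ contains $d-1$ and $d$. Assumption 1 now applies to every pair of data sets, so the columns of $A$ are pairwise linearly independent on every $S_m\cap S_l$, and thus also on every $S_m$.

**Step 2: the columns match.** Fix $m$ and $j$, and apply Lemma 2 to the two representations of $X^m$, with $Y_0=e_j^m$. This noise is not Gaussian, and on $S_m$ the column $a_j$ is not a multiple of another column of $A$. So there are an index $\pi_m(j)$ and a scalar $c_{mj}$ with

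$$a_j=c_{mj}\,a'_{\pi_m(j)}\quad\text{on }S_m. \tag{4}$$

If $\pi_m(j)=\pi_l(k)$, then on $S_m\cap S_l$ both $a_j$ and $a_k$ are multiples of one vector, so $j=k$. For $m=l$, this says that each $\pi_m$ is a permutation. For $m\ne l$, it then says that these permutations are all the same, say $\pi$. Since $a_j$ is nonzero on $S_m\cap S_l$, Eq. (4) also gives $c_{mj}=c_{lj}$, and we call this value $c_j$. The sets $S_m$ cover all rows, so $a_j=c_ja'_{\pi(j)}$ in $\mathbb R^d$.

**Step 3: the matching is the identity.** Step 2 says that $A=A'C$, where $C$ has entry $c_j$ in position $(\pi(j),j)$ and zeros elsewhere. Equivalently, $I-B'=C(I-B)$. The diagonal entry in row $\pi(j)$ reads

$$1=c_j\,(I-B)_{j,\pi(j)}. \tag{5}$$

Since $I-B$ is lower triangular, $\pi(j)\le j$ for every $j$, so the permutation $\pi$ is the identity. Eq. (5) then gives $c_j=1$. Thus $C=I$ and $B'=B$. □

**Remark:** Condition 1 alone allows the data sets to fall into separate groups, with no overlap of size two between different groups. Matching ratios of shared rows would then align columns only within each group. Step 1 excludes this possibility.

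Step 1 also shows how little of the data is needed under the original assumption.

**Corollary 1.** *Suppose that the conditions of Theorem 1 and the two-row assumption hold. For each $i$, take the distribution of $(x_i,x_{d-1},x_d)$ from any one data set that records $x_i$. Every competing model that reproduces these distributions has $B'=B$.*

*Proof.* Every data set records $x_{d-1}$ and $x_d$. The columns $a_{d-1},a_d$ have a nonzero $2\times2$ minor only in rows $d-1,d$, so these must be the rows in the two-row assumption. Theorem 1 therefore applies to the index sets $\{i,d-1,d\}$, for $i=1,\dots,d$. □

## 5 Limits of Simplification and Extension

### The Role of Marcinkiewicz's Theorem

One might hope to use the causal structure to dispense with Lemma 1. However, a counting argument derives Marcinkiewicz's theorem from the original identifiability theorem, so any proof of the latter also proves the former.

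**Proposition 1.** *Theorem 2 of Huang et al. implies that no non-Gaussian random variable has characteristic function $s\mapsto\exp Q(\mathrm is)$ with $Q$ a polynomial.*

*Proof.* Suppose such a variable exists, with $\deg Q=n$, and give every noise its distribution. For $d\ge4$ and $W\subseteq\{1,\dots,d-3\}$, define an acyclic model by $x_j=e_j$ for $j\le d-3$, and

$$x_{d-2}=e_{d-2}+\sum_{j\in W}e_j,\qquad x_{d-1}=\sum_{j<d}e_j,\qquad x_d=e_d+\sum_{j<d}j\,e_j.$$

The parents of $x_{d-2}$ are indexed by $W$. Take the data sets $\{i,d-1,d\}$ for $i\le d-2$. In the last two rows, the columns of $A$ are $(1,j)^{\mathrm T}$ for $j<d$ and $(0,1)^{\mathrm T}$, so all hypotheses of that theorem hold.

Only the data set with $i=d-2$ depends on $W$. The exponent of its characteristic function is a term independent of $W$ plus

$$\sum_{j\in W}\Big[Q\big(\mathrm i(t_1+t_2+jt_3)\big)-Q\big(\mathrm i(t_2+jt_3)\big)\Big].$$

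This expression is determined by the integers $\sum_{j\in W}j^k$ for $0\le k\le n$, which jointly take at most $d^{(n+1)^2}$ values. There are $2^{d-3}$ choices of $W$. For large $d$, two different graphs therefore give the same distributions, a contradiction. □

The final count is the classical pigeonhole argument for the Prouhet–Tarry–Escott problem.

### Cyclic Cases

Step 1 uses acyclicity. Without it, the separation into groups described in the Remark can occur and can destroy identifiability.

**Proposition 2.** *There are two stable linear models, with different graphs and one cycle each, that satisfy the two-row assumption and Conditions 1 and 2, and that give the same distribution to every data set.*

*Proof.* Take seven variables $y_k,u_k$ (for $k\in\mathbb Z/3$) and $w$, with independent, identically distributed, non-Gaussian noises. The two models correspond to the two choices of sign in

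$$y_k=e_{y_k},\qquad u_k=\tfrac12u_{k\pm1}+y_k+e_{u_k},\qquad w=\sum_k(u_k+y_k)+e_w.$$

Their cycles have opposite orientations. Both coefficient matrices have spectral radius $1/2$, so both models are stable.

Use the six data sets $\{u_i,w\}$ and $\{u_i,y_i,w\}$. Condition 1 holds, and the only overlaps with at least two variables are the sets $\{u_i,w\}$. On these rows, in either model, the seven columns are $(0,1)^{\mathrm T}$ and

$$(r,2)^{\mathrm T},\ (r,3)^{\mathrm T}\qquad\text{for } r\in\{8/7,\,4/7,\,2/7\}.$$

They are pairwise linearly independent, so the two-row assumption holds. Finally, the relabeling $k\mapsto2i-k$ turns one model into the other and fixes $u_i$, $y_i$, and $w$. Hence the models agree on every data set. □

The cyclic extension stated by Huang et al. (2020, Theorem 3) therefore needs more than Condition 1, read literally. A natural strengthening is that any two data sets be joined by a chain of overlaps, each with at least two variables. Step 2 does not use acyclicity, and applied along such chains it recovers $A$ up to the order and scale of its columns.

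## 6 Conclusions

We proved the identifiability theorem of Huang et al. from elementary facts about characteristic functions. Differentiation shows that each true column reappears in any competing model. Triangularity does the rest: it places the same two variables in every data set, and it fixes the order and scale of the columns. The proof also shows that the overlap assumption is demanding, since every study must record the last two variables of the causal order. A natural next question is which collections of data sets identify the graph without this property.
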